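\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\diag}{\operatorname{diag}}

\title{Which state-dependent contraction metrics\\ survive diffusion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which contraction metrics $\|P(x)w\|$ still certify stability after diffusion is added. The norm is arbitrary, and the weight $P$ is smooth on an open convex subset of $\R^n$, $n\ge2$. The kinetics may depend on position and time, and is required to contract along the solution considered. When the diffusion coefficients are pairwise distinct, a complete metric with this property is either constant or a weighted maximum norm of Thompson type. When the diffusion matrix $D$ is not scalar, a complete Riemannian metric has the property exactly when it is a constant matrix $Q$ on $\R^n$ with $QD+DQ\ge0$. Both statements come from a necessary and sufficient convexity condition, which also identifies the incomplete metrics that can be used.
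\end{abstract}

\section{Introduction}
A reaction-diffusion system
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}(\omega,t)=F(u(\omega,t),\omega,t)+D\Delta u(\omega,t)
\end{equation}
with Neumann boundary conditions can be unstable although the kinetics $\dot x=F(x,\omega,t)$ is stable at each position $\omega$. Contraction theory gives tests that exclude this. Aminzare and Sontag \cite{AS} showed that contraction in an $L^p$ norm with a constant diagonal weight passes from the kinetics to the PDE. Aminzare \cite{A} did the same for the $L^2$ norm with a constant positive definite weight $P$ such that $P^2D+DP^2>0$. Their proofs are unaffected if $F$ depends on $\omega$. Related tests and function space formulations appear in \cite{Arcak,CJB,SS,OM}.

For ODE's, much of the strength of the theory comes from letting the weight depend on the state \cite{LS,FS}. Barajas, Slotine and Del Vecchio \cite{BSD}, who study heterogeneous environments, describe the search for such metrics in the PDE setting as a challenge. This paper determines which metrics of the form $\|P(x)w\|$ can be used. We say that a metric \emph{survives diffusion} if a periodic solution of \eqref{pde} along which the kinetics strictly contracts is never linearly unstable. No rate, and no norm on functions of $\omega$, is prescribed. For $n\ge2$ species with states in an open convex set $V$, we prove the following.
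\begin{itemize}
\item If $V=\R^n$, only constant metrics survive.
\item If the diffusion coefficients are pairwise distinct, a complete metric that survives is either constant or equal to $\max_i|w_i|/m_i(x_i)$ with concave $m_i$. The case $m_i(x_i)=x_i$ is Thompson's metric \cite{T}.
\item If $D$ is not scalar, a complete Riemannian metric $Q$ survives if and only if $V=\R^n$, $Q$ is constant, and $QD+DQ\ge0$. Up to strictness of the inequality, the hypothesis of \cite{A} is thus necessary among all complete Riemannian metrics.
\item The Riemannian metrics, complete or not, that survive for every $D$ are exactly $\sum_iw_i^2/m_i(x_i)$ with concave $m_i$. They give contraction estimates for systems to which no constant norm applies.
\end{itemize}
These statements rest on a necessary and sufficient condition, Theorem~\ref{criterion}. The counterexamples behind its necessity use kinetics that depend on $\omega$. For a general metric they contract near the solution. They contract on all of $V$ if the metric is a norm in other coordinates, or is Riemannian, complete and nonpositively curved. We do not classify the metrics that guarantee convergence only for kinetics independent of $\omega$.

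The sufficiency proofs build on known ideas. Products of convex sets are the classical invariant regions for diffusion \cite{CCS}. Concave inverse weights appear as mobilities in \cite{DNS}, Riemannian structures for gradient reaction-diffusion systems are studied in \cite{LM}, and contraction of Hellinger distances by heat flows is proved in \cite{LuS}. The necessity proofs follow the principle of dissipativity theory \cite{W} that a system either gains along some cycle or has a storage function.

\section{Main Result}

\begin{assumption}\label{as}
The following hold throughout.
\begin{itemize}
\item $\Omega\subset\R^m$ is bounded, connected and smooth, and all PDE's carry Neumann boundary conditions.
\item $V\subset\R^n$ is open and convex, $n\ge2$, and $D=\diag(d_1,\dots,d_n)$ is positive definite.
\item $F(x,\omega,t)$ and its Jacobian $J_F$ in $x$ are continuous on $V\times\bar\Omega\times[0,\infty)$.
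\item $\|\cdot\|$ is a norm on $\R^n$, and $P(x)$ is an invertible matrix depending smoothly on $x\in V$.
\end{itemize}
\end{assumption}

Solutions are classical up to the boundary and take values in $V$. The \emph{metric} is
\[N(z)=\|P(x)w\|,\qquad z=(x,w)\in V\times\R^n .\]
Let $\varrho(x,y)$ be the infimum of $\int N(\gamma,\dot\gamma)$ over paths from $x$ to $y$ in $V$. We call $N$ \emph{complete} if $(V,\varrho)$ is complete, and \emph{constant} if it does not depend on $x$. Write $P'[h]$ for the derivative of $P$ in the direction $h$, and $\mu(A)=\lim_{\tau\downarrow0}(\|I+\tau A\|-1)/\tau$ for the logarithmic norm. As in \cite{LS}, the rate of $F$ at $(x,\omega,t)$ is
\[\mu_N[F]=\mu\big((P'[F]+PJ_F)P^{-1}\big).\]
The variational equation along a solution $u$ of \eqref{pde} is
\begin{equation}\label{var}
w_t=J_F(u,\omega,t)w+D\Delta w .
\end{equation}

\begin{definition}
Let $F$ be smooth and $T$-periodic in $t$. A smooth $T$-periodic solution $u$ is \emph{unstable} if the period map of \eqref{var} has an eigenvalue of modulus greater than $1$. The metric \emph{survives diffusion}, for the given $D$, if there are no $\Omega$, $F$ and unstable $u$ with $\mu_N[F](u(\omega,t),\omega,t)<0$ for all $(\omega,t)$.
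\end{definition}

\begin{definition}
Let $\DD=\diag(D,D)$. A locally Lipschitz function $\Phi$ on an open convex subset of $\R^{2n}$ is \emph{$\DD$-convex} if
\[(\nabla\Phi(z)-\nabla\Phi(z'))\cdot\DD(z-z')\ge0\]
for all $z,z'$ in a set of full measure. A \emph{box} is a product of convex subsets of the eigenspaces of $\DD$. We consider the conditions
\begin{itemize}
\item[$(C_p)$] for $1\le p<\infty$: $N^p$ is $\DD$-convex on $V\times\R^n$;
\item[$(C_\infty)$] the set $\{N\le1\}$ is the intersection of $V\times\R^n$ with a box.
\end{itemize}
\end{definition}

Mollification preserves $\DD$-convexity, which for smooth $\Phi$ means $\Phi''[\eta,\DD\eta]\ge0$ for all $\eta$.

We use some standard nonsmooth calculus \cite{Clarke}. The Clarke derivative of a locally Lipschitz function $H$ is
\[H^\circ(z;\eta)=\limsup_{y\to z,\ \tau\downarrow0}\frac{H(y+\tau\eta)-H(y)}\tau=\limsup_{y\to z}\nabla H(y)\cdot\eta .\]
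It is sublinear in $\eta$ and upper semicontinuous in $(z,\eta)$. Since $N$ is a convex function of a smooth map, $N^\circ$ is its one-sided directional derivative. In particular
\begin{equation}\label{rate}
N^\circ\big((x,w);(F,J_Fw)\big)\le\mu_N[F]\,N(x,w).
\end{equation}
Put $\ell=\log N$ on the connected set $Z=V\times(\R^n\setminus\{0\})$, and $S_s(x,w)=(x,e^sw)$. Then $\ell^\circ$ is also a one-sided derivative, and $\ell\circ S_s=\ell+s$. Let $Z'$ consist of the $z\in Z$ for which the norm is differentiable at $P(x)w$. This set has full measure and is invariant under $S_s$, and $\nabla\ell$ is continuous on it.

Four lemmas prepare the proof of the criterion.

\begin{lemma}\label{lyap}
Let $H\ge0$ be locally Lipschitz on an open convex set $O\subset\R^{2n}$. If $1\le p<\infty$, suppose that $H^p$ is $\DD$-convex. If $p=\infty$, suppose that each set $\{H\le R\}$, $R>0$, is the intersection of $O$ with a box. Let $\zeta$ take values in $O$ and solve $\zeta_t=\DD\Delta\zeta+f$, where $f$ is continuous and $H^\circ(\zeta;f)\le rH(\zeta)$ for a constant $r$. Then
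\[\|H(\zeta(\cdot,t))\|_{L^p}\le e^{rt}\|H(\zeta(\cdot,0))\|_{L^p}.\]
\end{lemma}

\begin{proof}
Let $p<\infty$, and let $\Phi_\epsilon$ be a mollification of $H^p$. Green's identity gives
\[\frac d{dt}\int_\Omega\Phi_\epsilon(\zeta)=-\sum_k\int_\Omega\Phi_\epsilon''[\partial_k\zeta,\DD\partial_k\zeta]+\int_\Omega\nabla\Phi_\epsilon(\zeta)\cdot f\le\int_\Omega\nabla\Phi_\epsilon(\zeta)\cdot f .\]
On compact time intervals the last integrand is bounded uniformly in $\epsilon$, and its upper limit as $\epsilon\to0$ is at most $prH^p(\zeta)$. By Fatou's lemma, $y=\int_\Omega H^p(\zeta)$ satisfies $y(t)-y(s)\le pr\int_s^ty$ for all $s<t$. The estimate follows.

Let $p=\infty$ and $y(t)=\max H(\zeta(\cdot,t))$. Duhamel's formula, the definition of $H^\circ$ and compactness of $\bar\Omega$ give, uniformly in $\omega$,
\[\zeta(t+\tau)=e^{\tau\DD\Delta}\big(\zeta(t)+\tau f(t)\big)+o(\tau),\qquad H\big(\zeta(t)+\tau f(t)\big)\le(1+r\tau)y(t)+o(\tau).\]
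The heat semigroup averages the component in each eigenspace of $\DD$ separately, so it preserves every box. For small $\tau$ all values involved lie in a compact subset of $O$. Hence $y(t+\tau)\le(1+r\tau)y(t)+o(\tau)$, which gives the estimate.
\end{proof}

In the next definition and lemma, $\Delta$ may also be the diffusion operator of a finite graph. For \emph{two cells}, $(\Delta\zeta)^1=\zeta^2-\zeta^1=-(\Delta\zeta)^2$.

\begin{definition}
A \emph{sustained loop} is a smooth time-periodic function $\zeta=(u,w)$ with values in $Z$, satisfying the boundary condition, such that everywhere
\begin{equation}\label{loop}
\ell^\circ(\zeta;\zeta_t-\DD\Delta\zeta)<0 .
\end{equation}
\end{definition}

\begin{lemma}\label{realize}
Let $(u,w)$ be a sustained loop. There is a smooth periodic $F$, affine in $x$, for which $u+sw$ is a periodic solution for all small $|s|$, with $\mu_N[F]<0$ along it. There is another such $F$ for which $u$ is unstable and $\mu_N[F]<0$ along $u$. If the loop does not depend on $t$, neither do these kinetics.
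\end{lemma}

\begin{proof}
Put $(f,g)=\zeta_t-\DD\Delta\zeta$, $y=P(u)w$ and $y^\sharp=P'[f]w+Pg$. We look for a smooth matrix $A(\omega,t)$ with $Ay=y^\sharp$ and $\mu(A)<0$.

At a given point, \eqref{loop} provides $\tau>0$ with $\|y+\tau y^\sharp\|<\|y\|$. Choose $\xi$ of dual norm $1/\|y\|$ with $\xi^Ty=1$, and define $A$ by $I+\tau A=(y+\tau y^\sharp)\xi^T$. Then $Ay=y^\sharp$ and $\mu(A)\le(\|I+\tau A\|-1)/\tau<0$. At nearby points, add the small correction $(y^\sharp-Ay)y^T/(y^Ty)$. Both requirements are convex in $A$, so a partition of unity gives a global periodic choice.

Set $J=P^{-1}(AP-P'[f])$, with $P$ evaluated at $u$, and $F=f+J(x-u)$. Then $Jw=g$, so $u+sw$ solves \eqref{pde}, and $\mu_N[F]=\mu(A)<0$ at $x=u$. Continuity and compactness give the first assertion. For the second, replace $J$ by $J+\sigma I$ with small $\sigma>0$. The rate along $u$ stays negative, and $e^{\sigma t}w$ solves \eqref{var}.
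\end{proof}

\begin{lemma}\label{two}
If two cells have no sustained loop, then $(C_p)$ holds for some $p\in[1,\infty]$.
\end{lemma}

\begin{proof}
For $z^1,z^2\in Z'$, diffusion changes $(\ell(z^1),\ell(z^2))$ with velocity
\[v(z^1,z^2)=\big(\nabla\ell(z^1)\cdot\DD(z^2-z^1),\ \nabla\ell(z^2)\cdot\DD(z^1-z^2)\big).\]
This vector is unchanged if the same $S_s$ is applied to both points. Fix $\alpha>0$.

\emph{Step 1: no convex combination of vectors $v(z^1,z^2)$ with $\ell(z^1)=\alpha$, $\ell(z^2)=0$ has two positive coordinates.}
First observe that whenever $\ell(\tilde z)<\ell(z)$, some smooth path from $z$ to $\tilde z$ has $\ell^\circ(\gamma;\dot\gamma)<0$ everywhere. Indeed, take any smooth path $\gamma\colon[0,1]\to Z$ between them. The function $g=\ell^\circ(\gamma;\dot\gamma)$ is bounded and upper semicontinuous, and has negative integral. So there is a smooth $\bar g>g$ with zero integral, and $S_{s(t)}\gamma(t)$ with $s(t)=-\int_0^t\bar g$ is the required path. If both cells run along such paths fast enough, then \eqref{loop} holds, because the coupling term is bounded. Call this a transit.

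Suppose that both coordinates of a convex combination $\sum_j\theta_jv_j$ exceed $\beta>0$, where $v_j=v(z_j^1,z_j^2)$. In phase $j$, of duration $\theta_jT$, put cell $i$ at
\[\zeta^i=S_{s^i(t)}z^i_j,\qquad \dot s^i=v^i_j-\beta .\]
The left side of \eqref{loop} is then $\dot s^i-v^i(\zeta^1,\zeta^2)$, which is negative while $s^1,s^2$ are small. Over all phases, each $s^i$ gains a positive amount. Join the phases cyclically by transits, and spend this amount in equal parts on them. Starting from $s^i=0$, we obtain a closed curve with $s^i=O(T)$ during the phases. For small $T$ it satisfies \eqref{loop}, with both one-sided derivatives at the corners. By convexity and upper semicontinuity of $\ell^\circ$, a slight mollification in $t$ is a sustained loop, a contradiction.

\emph{Step 2: an exponent.}
By separation there is $\theta\in[0,1]$ such that $\theta v^1+(1-\theta)v^2\le0$ for all pairs in $Z'$ with $\ell(z^1)-\ell(z^2)=\alpha$. Since $\nabla_w\ell\cdot w=1$, we have $\nabla_w\ell\cdot Dw>0$ at points $z^2\in Z'$ with $w$ close to $e_1$. Testing with $z^1=S_\alpha z^2$ gives $\theta e^{-\alpha}\ge1-\theta$. Thus $(1-\theta)/\theta=e^{-p_\alpha\alpha}$ for some $p_\alpha\in[1,\infty]$.

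For each $z\in Z$, choose a limit $G(z)$ of gradients $\nabla\ell(z_k)$ with $z_k\in Z'$, $z_k\to z$. Using $S_s$ we may take $\ell(z_k)=\ell(z)$. Therefore
\begin{equation}\label{pair}
\Big(G(z^1)-e^{-p(\ell(z^1)-\ell(z^2))}G(z^2)\Big)\cdot\DD(z^1-z^2)\ge0
\end{equation}
holds with $p=p_\alpha$ for all $z^1,z^2\in Z$ with $\ell(z^1)-\ell(z^2)=\alpha$.

Now let this difference be $k\alpha$, with $k$ a positive integer, and let $w^1,w^2$ be linearly independent. The segment from $y_0=z^2$ to $y_k=z^1$ lies in $Z$. For $0<j<k$, let $y_j$ be its first point at level $\ell(z^2)+j\alpha$. The numbers $b_j=G(y_j)\cdot\DD(z^1-z^2)$ satisfy $b_j\ge e^{-p_\alpha\alpha}b_{j-1}$. So \eqref{pair} holds for this pair too.

Let $\alpha\to0$ along a sequence with $p_\alpha\to p\in[1,\infty]$. Any positive difference of levels becomes a multiple of $\alpha$ after replacing $z^1$ by $S_sz^1$ with $0\le s<\alpha$. Passing to the limit, and using continuity of $\nabla\ell$ on $Z'$ to remove the independence condition, we get \eqref{pair} for all $z^1,z^2\in Z'$ with $\ell(z^1)>\ell(z^2)$.

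\emph{Step 3: conclusion.}
If $p<\infty$, multiply \eqref{pair} by $pN(z^1)^p$. This gives $(C_p)$, pairs at equal levels being covered by continuity.

If $p=\infty$, let $z\in Z'$ and $N(z)=1$. By \eqref{pair} and density, $G(z)\cdot\DD(z'-z)\le0$ whenever $N(z')\le1$. Taking $z'=z+\tau\eta$ with $G(z)\cdot\eta<0$ shows that $\DD G(z)$ is a positive multiple of $G(z)$. So $G(z)$ is an eigenvector of $\DD$, and the half-space $G(z)\cdot(z'-z)\le0$ contains $\{N\le1\}$. By taking limits, this holds for every $z=(x,w)$ with $N(z)=1$. Since $G(z)\cdot(0,w)=1$, the half-space excludes $S_sz$ for $s>0$. The intersection of all these half-spaces is the box required in $(C_\infty)$.
\end{proof}

\begin{lemma}\label{dumbbell}
If two cells have a sustained loop, then $N$ does not survive diffusion.
\end{lemma}

\begin{proof}
Lemma~\ref{realize} gives an unstable two-cell solution $(u^1,u^2)$ of period $T$, with kinetics $f^i+J^i(x-u^i)$ of negative rate along it.

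We use the classical planar dumbbells \cite{HV,Arrieta}. These are smooth domains $\Omega_k$ containing two fixed disjoint chambers $B_1,B_2$ of equal area, with $|\Omega_k\setminus(B_1\cup B_2)|\to0$. Their Neumann eigenvalues $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$ satisfy $\lambda_2\to0$ and $\liminf\lambda_3>0$. A second eigenfunction is within $o(1)$ in $L^2$ of $g_*=1_{B_1}-1_{B_2}$. We work with $\Delta_k=2\lambda_2^{-1}\Delta$, which amounts to dilating $\Omega_k$. Let $\Pi$ be the projection on the first two eigenfunctions.

Fix $g\in C_c^\infty(B_1\cup B_2)$ with $|g|\le1$ and zero mean, and solve $-\Delta_k\psi=2g$ with zero mean. In $L^2$,
\[\psi=\Pi g+o(1)=\bar g g_*+o(1),\]
where $\bar g$ is the mean of $gg_*$ over the chambers. Interior estimates make this convergence uniform on the support of $g$. By the maximum principle and Hopf's lemma, $\psi$ attains its extreme values there. Letting $g=g_k$ tend slowly to $g_*$, we obtain $|\psi|\le1+o(1)$, while $\psi-g_*$ and $g-g_*$ tend to $0$ in $L^2$.

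Put
\[u=\tfrac12(1+\psi)u^1+\tfrac12(1-\psi)u^2,\qquad f=u_t-D\Delta_ku=u_t+gD(u^1-u^2).\]
For large $k$, $u$ stays in a fixed compact subset of $V$ and $f$ is uniformly bounded. The pair $(u,f)$ is close to $(u^1,f^1)$ where $(\psi,g)$ is close to $(1,1)$, and to $(u^2,f^2)$ where it is close to $(-1,-1)$. Let $\chi_1,\chi_2$ be fixed smooth cutoff functions of $(\psi,g)$, equal to $1$ at these respective points and supported close to them. Set
\[J=\chi_1J^1+\chi_2J^2-(1-\chi_1-\chi_2)\Lambda I,\qquad F=f+J(x-u).\]
By convexity of $\mu$, we have $\mu_N[F]<0$ along $u$ for a large $\Lambda$ independent of $k$.

The range of $\Pi$ has an orthonormal basis, within $o(1)$ of the normalized indicators of the chambers, in which $\Delta_k$ is the two-cell operator. In this basis $\Pi J\Pi\to\diag(J^1,J^2)$, uniformly in $t$. On the complement, $e^{tD\Delta_k}$ decays at a rate $R_k\to\infty$. Since $J$ is uniformly bounded, Duhamel's formula gives
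\[\|(I-\Pi)w(t)\|_{L^2}\le(e^{-R_kt}+C/R_k)\|w(0)\|_{L^2},\qquad 0\le t\le T,\]
for solutions of the variational equation. Hence its period map is within $o(1)$, in operator norm, of the two-cell period map extended by zero. The isolated unstable eigenvalue persists for large $k$.
\end{proof}

\begin{theorem}\label{criterion}
Under Assumption~\ref{as}, $N$ survives diffusion if and only if $(C_p)$ holds for some $p\in[1,\infty]$. If $(C_p)$ holds and $\mu_N[F]\le r$ along a solution $u$ of \eqref{pde}, then every solution of \eqref{var} satisfies
\begin{equation}\label{est}
\|N(u,w)(\cdot,t)\|_{L^p}\le e^{rt}\|N(u,w)(\cdot,0)\|_{L^p}.
\end{equation}
\end{theorem}

\begin{proof}
The estimate is Lemma~\ref{lyap} with $H=N$, together with \eqref{rate}. Applied to the real and imaginary parts of an eigenfunction of the period map, it shows that $N$ survives. The converse follows from Lemmas~\ref{two} and~\ref{dumbbell}.
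\end{proof}

We come to the main result.

\begin{theorem}\label{class}
Suppose Assumption~\ref{as} holds.
\begin{enumerate}
\item If $V=\R^n$ and $N$ survives diffusion, then $N$ is constant.
\item Let the $d_i$ be pairwise distinct, and let $N$ be complete and survive diffusion. Then either $V=\R^n$ and $N$ is constant, or $V$ is a product of intervals and
\begin{equation}\label{thompson}
N(x,w)=\max_i\frac{|w_i|}{m_i(x_i)},\qquad m_i>0\ \text{concave}.
\end{equation}
Conversely, a metric of the form \eqref{thompson} survives for every $D$.
\item Let $D$ be nonscalar, and let $N^2=w^TQ(x)w$ be a complete Riemannian metric. Then $N$ survives diffusion if and only if $V=\R^n$, $Q$ is constant, and $QD+DQ\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $(C_p)$ holds. We claim that if $x,x'\in V$ differ only in coordinate $i$, then
\begin{equation}\label{line}
N\big((1-s)x+sx',w\big)\le(1-s)^{\frac1p-1}N(x,w),\qquad0\le s<1 .
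\end{equation}
For $p=\infty$ this follows from convexity of $\{N\le1\}$, which contains $(x',0)$.

For $p<\infty$, mollify $N^p$ and add $\epsilon w^Tw$. The Hessian $\mathcal H$ of the result satisfies $\mathcal H[\eta,\DD\eta]\ge0$ and is positive definite in the $w$ variables. Choose $\eta=(e_i,k)$ to be $\mathcal H$-orthogonal to $\{0\}\times\R^n$. Since $\DD\eta-d_i\eta$ lies in that subspace,
\[d_i\mathcal H[\eta,\eta]=\mathcal H[\eta,\DD\eta]\ge0 .\]
So $\mathcal H\ge0$ on $\R e_i\times\R^n$. In the limit, $N^p$ is jointly convex in $(x_i,w)$. Applying this to $(x,w)$ and $(x',0)$ proves \eqref{line}.

If $V=\R^n$, take $x'=x+(y-x)/s$ and let $s\to0$. This gives $N(y,w)\le N(x,w)$ for any $x,y$ on a coordinate line, and proves 1.

If $p<\infty$, the right side of \eqref{line} is integrable in $s$. A coordinate line that leaves $V$ would then reach $\partial V$ in finite length. So if $N$ is complete, $V$ contains every coordinate line that meets it. Hence $V=\R^n$, and $N$ is constant.

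For 2 it remains to consider $p=\infty$. The box is a product of convex subsets of the $(x_i,w_i)$ planes. The unit ball of $N(x,\cdot)$ is the product of their slices, which must therefore be intervals $[-m_i(x_i),m_i(x_i)]$. This gives \eqref{thompson}, and the $m_i$ are concave because the planar sets are convex. Formula \eqref{thompson} extends $N$ continuously to the product of the coordinate projections of $V$. By completeness, $V$ has no boundary point in this product, and so equals it. Conversely, \eqref{thompson} satisfies $(C_\infty)$ for every $D$.

In 3, $(C_\infty)$ is impossible, because an ellipsoid is not a nontrivial product. So survival forces $V=\R^n$ and $Q$ constant. Given $k$, choose $w$ with $N=1$ and $w^TQDk=0$. Then $(N^p)''[(0,k),(0,Dk)]=p\,k^TQDk$, and thus $QD+DQ\ge0$. Conversely, for constant $Q$ this inequality is $(C_2)$.
\end{proof}

A metric that survives also controls the distance between solutions.

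\begin{corollary}\label{distance}
Suppose that $(C_p)$ holds and that any two points of $V$ are joined by a shortest path in $V$, as is the case when $N$ is complete. If $p=\infty$, suppose also that $V$ is a product of subsets of the eigenspaces of $D$. If $\mu_N[F]\le r$ everywhere, then any two solutions of \eqref{pde} satisfy
\[\|\varrho(u,v)(\cdot,t)\|_{L^p}\le e^{rt}\|\varrho(u,v)(\cdot,0)\|_{L^p}.\]
\end{corollary}

\begin{proof}
We apply Lemma~\ref{lyap} to $H=\varrho$ on $V\times V$. Freeze $(\omega,t)$. For a short time $\tau$, the flow of $F$ is defined along a given shortest path and multiplies its length by at most $e^{r\tau}$. So $\nabla\varrho(x,y)\cdot(F(x),F(y))\le r\varrho(x,y)$ at points of differentiability. By continuity of $F$, the same bound holds for $\varrho^\circ$ everywhere.

Let $p<\infty$. Along the linear flow $\dot z^1=\DD(z^2-z^1)=-\dot z^2$, the sum $N^p(z^1)+N^p(z^2)$ does not increase, as one sees by mollifying $N^p$. Apply this flow for a short time to $(\gamma^1,\dot\gamma^1)$ and $(\gamma^2,\dot\gamma^2)$, where $\gamma^1,\gamma^2$ are shortest paths of constant speed on $[0,1]$. Every path has $\varrho^p(\gamma(0),\gamma(1))\le\int_0^1N^p(\gamma,\dot\gamma)$, with equality for the two initial paths. So the sum of the values of $\varrho^p$ at the two pairs of endpoints stays at most its initial value. Differentiating at time $0$ shows that $\varrho^p$ is $\DD$-convex.

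Let $p=\infty$. Now $\{N\le1\}$ is itself a box. The set $\{\varrho\le R\}$ consists of the endpoint pairs of Lipschitz paths $\gamma\colon[0,1]\to V$ with $(\gamma,\dot\gamma/R)$ in this box almost everywhere. These constraints are convex and act separately on the eigenspaces, so $\{\varrho\le R\}$ is a box.
\end{proof}

\begin{remark}\label{chart}
Suppose that $P$ is the Jacobian of a change of variables $\Theta$. In any counterexample, put $f=F(u)$ and $A=(P'[F]+PJ_F)P^{-1}$ at $x=u$, and replace $F$ by
\[P(x)^{-1}\big(P(u)f+A(\Theta(x)-\Theta(u))\big).\]
Since $P'[h]k=P'[k]h$, this field has the same value and Jacobian at $u$, and has rate $\mu(A)$ at every $x$. The instability then occurs for a kinetics that contracts uniformly on all of $V$.
\end{remark}

\section{Weighted $L^2$ norms}
In this section the norm is Euclidean, so $N^2=w^TQ(x)w$ with $Q=P^TP$. Put $W=Q^{-1}$. The inequality $\mu_N[F]\le r$ reads $Q'[F]+QJ_F+J_F^TQ\le2rQ$. Condition $(C_2)$ is
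\[\begin{bmatrix}Q''[h,Dh]&Q'[h]D+Q'[Dh]\\ DQ'[h]+Q'[Dh]&QD+DQ\end{bmatrix}\ge0\qquad\text{for all }x\in V,\ h\in\R^n .\]
Both inequalities are linear in $Q$, and the lower right block is the matrix of \cite{A}. We show that a Riemannian metric that fails to survive does so on \emph{every} domain, and often already for steady states.

For $z\in Z$ and $\eta\in\R^{2n}$, put
\[a=\nabla\ell\cdot\eta,\qquad b=\nabla\ell\cdot\DD\eta,\qquad c=\ell''[\eta,\DD\eta],\qquad \kappa=\nabla\ell\cdot\DD(0,w)=\frac{w^TQDw}{w^TQw}.\]
These numbers do not change when $S_s$ is applied to both $z$ and $\eta$, so we may assume $N(z)=1$. Almost every segment avoids $\{w=0\}$, and $(N^p)''[\eta,\DD\eta]=pN^p(c+pab)$. Hence, for finite $p$, condition $(C_p)$ says that $c+pab\ge0$ for all $(z,\eta)$. For steady states we use the condition
\begin{equation}\label{S}
b=0\ \Longrightarrow\ c\ge0\qquad\text{for all }(z,\eta).
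\end{equation}

\begin{lemma}\label{static}
Suppose \eqref{S} holds.
\begin{enumerate}
\item $QD+DQ\ge0$ on $V$.
\item If $Dh=\delta h$ and $D\xi=\delta'\xi$, with $h,\xi\ne0$, then $(\xi^TW\xi)^{\delta/(2\delta')}$ is concave in the direction $h$. In particular, if $D$ is scalar, then $(C_\infty)$ holds.
\item If $V=\R^n$, then $Q$ is constant, so $(C_2)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, take $\eta=(0,k)$ and $w$ with $w^TQDk=0$. Then $b=0$ and $c=k^TQDk$.

Let $Dh=\delta h$, and let primes denote derivatives in the direction $h$. For a fixed $\xi\ne0$ put $M=\xi^TW\xi$, scaled so that $M=1$ at the point considered. Take $w=W\xi$, $k_0=W'\xi$, $\eta=(h,k)$ and $\tilde k=Dk/\delta$. Using $Q'w=-Qk_0$ and $M''=2k_0^TQk_0-w^TQ''w$, we find
\[b=\delta\big(\xi^T\tilde k-\tfrac12M'\big),\qquad c+2ab=\delta\big((k-k_0)^TQ(\tilde k-k_0)-\tfrac12M''\big).\]
The choice $\tilde k=k_0-\frac12M'w$ makes $b=0$. After undoing the scaling, \eqref{S} gives
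\begin{equation}\label{M}
MM''\le(M')^2-\delta M'\,\xi^TD^{-1}\Big(W'-\frac{M'}{2M}W\Big)\xi .
\end{equation}
If $D\xi=\delta'\xi$, this is $MM''\le(1-\frac\delta{2\delta'})(M')^2$, which is the concavity in 2. For scalar $D$, the set $\{N\le1\}=\bigcap_\xi\{\xi^Tw\le(\xi^TW\xi)^{1/2}\}$ is therefore convex.

Let $V=\R^n$. A positive concave function on a line is constant. So by 2 the blocks $\Pi_jW\Pi_j$ are constant, where $\Pi_j$ projects on the eigenspace of $D$ with eigenvalue $\delta_j$. In particular $W$ is bounded. By 1, $B=DW+WD\ge0$. The Cauchy matrix $(1/(\delta_i+\delta_j))$ of the distinct eigenvalues is at least $\beta I$ for some $\beta>0$. The Schur product theorem gives
\[W=\sum_{i,j}\frac{\Pi_iB\Pi_j}{\delta_i+\delta_j}\ \ge\ \beta\sum_j\Pi_jB\Pi_j=2\beta\sum_j\delta_j\Pi_jW\Pi_j .\]
Thus $W$ is also uniformly positive definite. On a coordinate line, \eqref{M} with $\xi=e_i\pm e_j$, $i\ne j$, now yields
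\[|W_{ij}''|\le C\,|W'|\,|W_{ij}'| .\]
By Gronwall's inequality, $W_{ij}'$ vanishes either identically or nowhere. So every entry of $W$ is monotone and bounded, and $|W'|$ is integrable on the line. If $W_{ij}'$ vanished nowhere, the same inequality would make $\log|W_{ij}'|$ bounded, contradicting integrability. Hence $W$ is constant.
\end{proof}

\begin{lemma}\label{perturb}
Let $\lambda>0$ be a Neumann eigenvalue of $-\Delta$ on $\Omega$. Suppose $(z(t),\eta(t))$ is smooth and periodic, with $N(z)=1$ and
\[\dot a=-\lambda b,\qquad\oint c\,dt<0,\qquad\oint\kappa\,dt\ne0 .\]
Then $\Omega$ has a sustained loop, which is independent of $t$ if $z$ and $\eta$ are.
\end{lemma}

\begin{proof}
Let $\phi$ be a corresponding eigenfunction such that $\phi^2$ has mean $1$. Write $z(t)=(x(t),w(t))$ and try
\[\zeta=z+\epsilon\phi\,\eta+\epsilon^2\chi(\omega,t)\,(0,w).\]
By Taylor's formula, the left side of \eqref{loop} is
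\[\epsilon\phi\,(\dot a+\lambda b)+\epsilon^2\big(\chi_t-\kappa\Delta\chi+\phi^2s(t)\big)+O(\epsilon^3),\qquad s=\lambda c+\tfrac12\tfrac d{dt}\ell''[\eta,\eta].\]
The first term vanishes, and the time average $\bar s$ of $s$ is negative.

Finite sums of Neumann eigenfunctions are dense in $C(\bar\Omega)$. Approximate $\phi^2$ uniformly by $1+\sum_j\gamma_j\phi_j$, where the $\phi_j$ have eigenvalues $\nu_j>0$. Since $\oint\kappa\ne0$, the equations
\[\dot\chi_0=\bar s-s,\qquad\dot\chi_j+\nu_j\kappa\chi_j=-\gamma_js\]
have periodic solutions, which are constant if the data are. With $\chi=\chi_0+\sum_j\chi_j\phi_j$, the coefficient of $\epsilon^2$ equals $\bar s+s\,(\phi^2-1-\sum_j\gamma_j\phi_j)$. This is negative if the approximation is close enough. Now take $\epsilon$ small.
\end{proof}

\begin{theorem}\label{every}
Under Assumption~\ref{as}, let $Q$ be a Riemannian metric that does not survive diffusion.
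\begin{enumerate}
\item Every domain $\Omega$, in every dimension $m\ge1$, has a sustained loop. It therefore carries a kinetics with a continuum of periodic solutions, and one with an unstable periodic solution, each strictly contracting along these solutions.
\item If $V=\R^n$ or $D$ is scalar, the kinetics and the solutions can be taken independent of $t$.
\item If $Q$ is complete with nonpositive sectional curvature, the kinetics in 1 and 2 can be taken with $\sup\mu_N[F]<0$ over all $(x,\omega,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{S} fails at $(z,\eta)$. The quadratic form $w^TQDw$ is not identically zero and $\nabla\ell\ne0$. So we can perturb $(z,\eta)$ to get $\kappa\ne0$, keeping $b=0$ and $c<0$. Lemma~\ref{perturb} then gives a loop independent of $t$. If $V=\R^n$ or $D$ is scalar, \eqref{S} does fail, by Lemma~\ref{static} and Theorem~\ref{criterion}. Together with Lemma~\ref{realize}, this proves 2.

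For 1 we may now assume that $D$ is not scalar. The manifold $\mathcal M=\{(z,\eta):N(z)=1,\ a=1\}$ is connected. Choose $z_*$ with $N(z_*)=1$ such that $w$ is nearly parallel to $e_1$ and $Qw$ is not an eigenvector of $D$. At $z_*$ we have $\kappa>0$, and $a,b$ are independent linear forms in $\eta$. Thus $b$ takes both signs on $\mathcal M$, and there is a base point $(z_*,\eta_*)\in\mathcal M$ with $b=0$.

Let $K\subset\R^2$ be the set of time averages of $(b,c)$ over smooth closed curves in $\mathcal M$ that begin and end by resting at the base point. It is convex, by concatenation. Its closure contains every value of $(b,c)$ on $\mathcal M$, since a curve may rest at any point for most of its duration.

Suppose $K$ misses the ray $\{0\}\times(-\infty,0)$. Separation gives $k_1b+k_2c\ge0$ on $\mathcal M$, with $(k_1,k_2)\ne0$ and $k_2\ge0$. Since $b$ changes sign, $k_2>0$. By homogeneity and continuity, $c+pab\ge0$ everywhere, with $p=k_1/k_2$. Taking $w$ parallel to $e_1$ and $\eta=(0,w)$ gives $(a,b,c)=(1,d_1,-d_1)$, so $p\ge1$. Then $(C_p)$ holds, contrary to Theorem~\ref{criterion}.

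Hence some closed curve has $\oint b=0$ and $\oint c<0$. Resting slightly longer at the base point, if necessary, makes $\oint\kappa\ne0$. Traverse the curve with a short period $T$, and multiply $\eta$ by the periodic factor $\exp(-\lambda\int_0^tb)$. The new curve satisfies $\dot a=-\lambda b$. The factor tends uniformly to $1$ as $T\to0$, so the average of $c$ stays negative. Lemmas~\ref{perturb} and~\ref{realize} prove 1.

For 3, let $F_0$ be the affine kinetics of Lemma~\ref{realize}. Choose $\beta,\delta>0$ such that $\mu_N[F_0]\le-\beta$ wherever $\varrho=\varrho(x,u(\omega,t))\le2\delta$. Since $V$ is simply connected, the Cartan--Hadamard and Hessian comparison theorems show that $q=\frac12\varrho^2$ is smooth and that its Riemannian Hessian in $x$ is at least $Q$. Set
\[F=\chi(q)F_0-\Lambda\psi(q)\operatorname{grad}q .\]
Here $\chi$ is smooth, equal to $1$ for $\varrho\le2\delta$ and to $0$ for $\varrho\ge3\delta$. The function $\psi$ is smooth and nondecreasing, equal to $0$ for $\varrho\le\delta$ and to $1$ for $\varrho\ge2\delta$. The rate is subadditive in $F$, and the second term has rate at most $-\Lambda\psi(q)$. So $\mu_N[F]\le-\beta$ everywhere for large $\Lambda$, while $F=F_0$ near $u$.
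\end{proof}

\begin{corollary}\label{allD}
Under Assumption~\ref{as}, a Riemannian metric survives for every positive diagonal $D$ if and only if $Q=\diag(1/m_1(x_1),\dots,1/m_n(x_n))$ with positive concave $m_i$. In that case $(C_2)$ holds for every $D$.
\end{corollary}

\begin{proof}
For such $Q$, each term $w_i^2/m_i(x_i)$ is convex on the $(x_i,w_i)$ plane, where $\DD$ acts as $d_i$. This gives $(C_2)$.

Conversely, survival implies \eqref{S}, by the first paragraph of the preceding proof. We use Lemma~\ref{static}. Letting $D\to e_ie_i^T$ in $QD+DQ\ge0$ shows that $Q$ is diagonal. For $i\ne j$, every positive power of $W_{jj}$ is concave in $x_i$, which forces $\partial_iW_{jj}=0$. So $W_{jj}=m_j(x_j)$. Finally, for $D=I$ and $i\ne j$, the function $(m_j+\epsilon^2m_i)^{1/2}$ is concave in $x_i$. Letting $\epsilon\to0$ gives $m_i''\le0$.
\end{proof}

\begin{remark}
Faster contraction does not remove the failure. On $\Omega=(0,\pi)$ the loop is a cosine polynomial in $\omega$, so $F$ can be built $2\pi$-periodic in $\omega$. Then $k^2F(x,k\omega,k^2t)$ is a counterexample for each positive integer $k$, and its rate is multiplied by $k^2$.
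\end{remark}

\begin{remark}
For finite $p$, the estimate \eqref{est} forces $(C_p)$ even if it is required only for $F=0$ and $r=0$. To see this, apply it to $z+\epsilon\phi\,e^{-\lambda t\DD}\eta$ and compute the derivative at $t=0$ to order $\epsilon^2$.
\end{remark}

\noindent\textbf{Example 1.}
Consider $n$ competing species with immigration, on $V=(0,\infty)^n$:
\[\partial_tu_i=s_i+u_i\Big(\beta_i-\sum_jA_{ij}u_j\Big)+d_i\Delta u_i .\]
The coefficients are bounded continuous functions of $(\omega,t)$, with $s_i\ge0$, $A_{ij}\ge0$, and $A+A^T$ positive semidefinite. As $x\to0$, the Jacobian tends to $\diag(\beta_i)$. So if some $\beta_i$ is positive somewhere, the kinetics does not contract on $V$ in any constant norm.

Take the Fisher metric $W=\diag(x_i)$. It is Euclidean in the coordinates $2\sqrt{x_i}$, in which $V$ is still convex. We compute
\[J_FW+WJ_F^T-W'[F]=\diag\big(x_i(\beta_i-(Ax)_i)-s_i\big)-W(A+A^T)W\le2rW,\]
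where $r=\sup_{i,\omega,t}\big(\tfrac12\beta_i-\sqrt{A_{ii}s_i}\big)$. This says that $\mu_N[F]\le r$. By Corollaries~\ref{distance} and~\ref{allD}, any two positive solutions satisfy
\[\|\sqrt u-\sqrt v\|_{L^2}(t)\le e^{rt}\|\sqrt u-\sqrt v\|_{L^2}(0),\]
with square roots taken componentwise. When $r<0$, the system contracts on every domain and for all diffusion coefficients.

\medskip\noindent\textbf{Example 2.}
A Riemannian metric may need an exponent other than $2$. Let $V=\{x_1>0\}$ and $N=|w|/x_1^\gamma$, with $0<\gamma\le1$. By scaling, take $x_1=|w|=1$. For $\eta=(h,k)$,
\[c+pab=k\cdot Dk-2(w\cdot k)(w\cdot Dk)+\gamma d_1h_1^2+p\,(w\cdot k-\gamma h_1)(w\cdot Dk-\gamma d_1h_1).\]
For $D=I$, this form in $(h_1,k)$ is nonnegative exactly when $p(1-\gamma)\ge1$, and positive definite when $p(1-\gamma)>1$. So for $\gamma=2/3$, condition $(C_4)$ holds for all $D$ near $I$. Taking $w,h,k$ parallel to $e_1$ shows that $(C_2)$ fails for every $D$.

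For $\gamma=1$ we get hyperbolic space. The set $\{|w|\le x_1\}$ is convex, so the metric survives for scalar $D$, with $p=\infty$. If two diffusion coefficients differ by any amount, Theorems~\ref{class} and~\ref{every} give a uniformly contracting kinetics with infinitely many periodic solutions.

\medskip\noindent\textbf{Example 3.}
Contraction in logarithmic coordinates corresponds to the complete metric $\|(w_i/x_i)_i\|_q$ on $(0,\infty)^n$. For pairwise distinct $d_i$, Theorem~\ref{class} shows that it survives exactly when $q=\infty$. For each $q<\infty$, Remark~\ref{chart} gives a uniformly contracting kinetics with an unstable periodic solution on some planar domain.

\section{Diffusive interconnection of ODEs}
The same classification applies to networks
\begin{equation}\label{net}
\dot u^i=F^i(u^i,t)-\sum_jL_{ij}Du^j .
\end{equation}

\begin{assumption}\label{asnet}
$V$, $D$, $N$ and the kinetics $F^i$ are as in Assumption~\ref{as}. The matrix $L$ is the Laplacian of a finite connected undirected graph with positive edge weights and at least two vertices.
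\end{assumption}

\begin{theorem}
Suppose Assumption~\ref{asnet} holds.
\begin{enumerate}
\item If $(C_p)$ holds, then \eqref{est} and Corollary~\ref{distance} hold for \eqref{net} under the same hypotheses, with $\ell^p$ norms over the vertices.
\item If no $(C_p)$ holds, then two cells have an unstable periodic solution for some kinetics that strictly contract along it. If in addition the metric is Riemannian, the conclusions of Theorem~\ref{every} hold on every such graph.
\end{enumerate}
Consequently, Theorem~\ref{class} and Corollary~\ref{allD} remain true when survival is defined with networks in place of domains.
\end{theorem}

\begin{proof}
Replace $\Delta$ by $-L$. In Lemma~\ref{lyap}, Green's identity becomes
\[\sum_{i,j}L_{ij}\nabla\Phi_\epsilon(\zeta^i)\cdot\DD\zeta^j=\sum_{i<j}|L_{ij}|\big(\nabla\Phi_\epsilon(\zeta^i)-\nabla\Phi_\epsilon(\zeta^j)\big)\cdot\DD(\zeta^i-\zeta^j)\ge0 .\]
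The matrices $e^{-\tau d_iL}$ are stochastic, so boxes are again preserved. These are the only properties of $\Delta$ used for the estimates, which proves 1.

The first assertion of 2 is given by Lemmas~\ref{two} and~\ref{realize}. The proof of Theorem~\ref{every} uses only that $-\Delta$ has a positive eigenvalue, that its kernel consists of the constants, and that its eigenfunctions span a dense subspace. All three hold for $L$.
\end{proof}

\end{document}
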